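# A sample size threshold for the matrix version of Jovanovski and Madras's Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** — The hierarchical gamma model of Jovanovski and Madras has a natural analogue on $d\times d$ positive definite matrices, with $n$ Wishart levels and $m$ Gaussian observations in general position. We study the total variation mixing time of its block Gibbs sampler from a typical starting point, as $n\to\infty$ with $d\geqslant2$ and $m$ fixed and the shapes in a compact range. If $m\leqslant d-2$, the mixing time is at least $ce^K$, where $K$ is an explicit sum of log-gamma terms, of order $n$. For data whose scale is compatible with the prior, the exponent $K$ is exact up to $O(n^{3/4})$, and the mixing time is subexponential as soon as $m\geqslant d-1$. If $m\geqslant d-1$ and the data are generated by the model, it is polynomial with probability tending to one. For equal shapes and fixed data of rank $d$, it is at least $n^{5/2}$ up to logarithmic factors.

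## 1. Introduction

The Markov chain studied here is the matrix form of a Gibbs sampler due to Jovanovski and Madras [13]. Fix integers $d\geqslant2$ and $m\geqslant1$. Let $\mathcal P$ be the set of real positive definite $d\times d$ matrices, with the measure $\mathrm{vol}(dx)=(\det x)^{-(d+1)/2}dx$. For $a>(d-1)/2$ and $y\in\mathcal P$, let $\mathrm{Gamma}_d(a,y)$ be the Wishart law whose density with respect to vol is $\det(xy)^ae^{-\operatorname{tr}xy}/\Gamma_d(a)$.

Fix $(d-1)/2<a_-\leqslant a_+$, and take shapes $a_1,\dots,a_n\in[a_-,a_+]$. The model is
$$X_0=I,\qquad (X_k\mid X_{k-1})\sim\mathrm{Gamma}_d(a_k,X_{k-1}),\qquad (Y_1,\dots,Y_m\mid X_n)\ \text{iid}\ N(0,X_n^{-1}).$$
We assume throughout that $S=\sum_iY_iY_i^T$ has rank $\mu:=\min\{m,d\}$. With $x_0=I$, $x_{n+1}=S/2$ and $a_{n+1}=m/2$, the posterior density with respect to $\mathrm{vol}^{\otimes n}$ is
$$\pi(x_1,\dots,x_n)\propto\prod_{k=1}^n(\det x_k)^{a_k+a_{k+1}}\exp\Big(-\sum_{k=1}^{n+1}\operatorname{tr}x_{k-1}x_k\Big).\tag{1.1}$$
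The full conditional of $X_k$ is $\mathrm{Gamma}_d(a_k+a_{k+1},X_{k-1}+X_{k+1})$. One iteration of the block Gibbs sampler $P$ updates the levels with $n-k$ even, and then those with $n-k$ odd.

For $d=1$, Jovanovski and Madras obtained total variation bounds by one-shot coupling, under conditions on the shapes that tighten with the depth. Hobert and Khare [12] found a much better bound for $n=3$, using a monotone coupling and the conversion theorem of [15]. They raised the question of what can be done for multivariate chains. Gaussian hierarchies of any depth are analyzed in [20], and two-level hierarchies with many groups in [3]. Deep Wishart and inverse Wishart hierarchies are used as priors in [1]. We know of no earlier convergence bounds for (1.1) with $d\geqslant2$ and $n$ large.

We ask how the convergence time depends on the depth. Put
$$D(t)=\int\|P^t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx),\qquad t_{\rm mix}(\varepsilon)=\min\{t:D(t)\leqslant\varepsilon\}.$$
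Thus $D(t)$ is the distance to stationarity from a typical starting point. It also controls warm starts, since $\|\nu P^t-\pi\|_{\rm TV}\leqslant\|d\nu/d\pi\|_\infty D(t)$. Define
$$s_k=(-1)^{n-k+1},\quad b_k=a_k-\frac{d-1}4,\quad\rho_i=\frac{d+1-2i}4,\quad\Lambda_k(\theta)=\sum_{l\leqslant k}\log\Gamma(b_l+s_l\theta),$$
and write $\Lambda=\Lambda_n$. Our answer is given in terms of
$$K=\max_{m<j<d}K_j,\qquad K_j=\Lambda(\rho_j)+\Lambda(\rho_{j+1})-2\Lambda\Big(\frac{\rho_j+\rho_{j+1}}2\Big),\tag{1.2}$$
where $K=0$ if $m\geqslant d-1$. On $[\rho_d,\rho_1]$ the function $\Lambda''$ is of order $n$, so $K$ is of order $n$ if $m\leqslant d-2$.

Let $e^{h_1}\geqslant\dots\geqslant e^{h_\mu}$ be the nonzero eigenvalues of $S$. The numbers $L_i=\Lambda'(\rho_i)$ are the typical log-eigenvalues of the covariance $X_n^{-1}$ under the prior. Our upper bounds assume that the scale of the data is compatible with the prior, in the sense that, for a fixed $M$,
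$$L_d-M\sqrt n\leqslant h_\mu\leqslant h_1\leqslant L_1+M\sqrt n.\tag{1.3}$$
With equal shapes, $L_1$ and $-L_d$ grow linearly, so every fixed data set satisfies (1.3) for large $n$. We prove that, under (1.3),
$$\log t_{\rm mix}(\varepsilon)=K+O(n^{3/4}).$$
Hence, for such data, **the sampler is exponentially slow in the depth if and only if $m\leqslant d-2$**. The lower bound does not need (1.3). When $m\geqslant d-1$, the upper bound improves to a power of $n$ if, in addition, for a fixed $\delta_0>0$,
$$h_i-h_{i+1}\geqslant\delta_0n\quad(1\leqslant i<d),\qquad\text{where }h_d:=L_d\text{ if }m=d-1.\tag{1.4}$$
This covers data generated by the model (Remark 3.9).

As an example, take $d=3$, all $a_k=3/2$, and fixed data. With one observation,
$$t_{\rm mix}(\varepsilon)=\Big(\frac2{\sqrt\pi}\Big)^{n+O(n^{3/4})}.$$
A second observation reduces the mixing time to at most $\exp(O(n^{3/4}))$.

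Informally, the eigenvalues of $X_n$ separate exponentially fast, and an eigenspace can then turn appreciably only when two eigenvalues are brought together. This is a large deviation of cost $K_j$. The data determine $m$ directions, and there is something left to turn exactly when $d-m\geqslant2$. The mechanism is analogous to de Gennes's arm retraction for star polymers [10], and to the non-ergodicity of infinite random strings in negative curvature [9].

The results have limitations. The upper bounds concern typical or warm starts, and we prove no lower bound on the spectral gap. The constants depend on $d$ and are not computed.

Section 2 contains a general result that converts a weak Poincaré inequality into a bound on $D(t)$. In Section 3 we prove the statements above, which are collected in Theorem 3.8. Section 4 shows that, even above the threshold, fixed data of full rank and equal shapes make the chain slower than diffusive.

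## 2. A bound on the total variation distance to stationarity

Let $\pi(u,v)$ be a smooth positive probability density on a product $\mathsf U\times\mathsf V$ of Riemannian manifolds. Consider the Gibbs sampler that draws $v$ given $u$, and then $u$ given $v$. Put $\sigma=\nabla_u\log\pi(u,v)$. Assume that $u\mapsto\sqrt{\pi(\cdot\mid u)}$ is continuously differentiable in $L^2$, so that the score of this family is $\sigma-E[\sigma\mid u]$.

Let $\mathcal I$ be the mutual information between the two blocks under $\pi$. For a map $\Psi$ with values in a separable Hilbert space, $|\nabla\Psi|$ denotes the Hilbert–Schmidt norm of its derivative, and $\operatorname{Var}\Psi=E\|\Psi-E\Psi\|^2$.

**Theorem 2.1.** — *Suppose that $\mathcal I<\infty$, and that every locally Lipschitz map $\Psi$ from $\mathsf U$ to the unit ball of a separable Hilbert space satisfies*
$$\operatorname{Var}_\pi\Psi\leqslant A\,\pi(|\nabla\Psi|^2)+\delta.\tag{2.1}$$
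*Then, for all $t\geqslant1$ and $B>0$,*
$$D(t+1)^2\leqslant2\delta+A\Big(\frac{2B^2\mathcal I}t+E\big[|\sigma|^2;|\sigma|>B\big]\Big).$$

*Remark 2.2.* — Inequality (2.1) is a vector-valued weak Poincaré inequality in the sense of [19]. The telescoping of information in the proof follows the entropy method for random walks; see [4].

*Proof of Theorem 2.1.* — Let $U_0,V_1,U_1,V_2,\dots$ be the stationary sequence of draws. Write $\mathcal I(\cdot\,;\cdot)$ for mutual information, and let $J_t=\mathcal I(U_0;V_t)$. The Markov property and data processing give
$$\mathcal I(V_1;V_{t+1}\mid U_0)=\mathcal I(V_1;V_{t+1})-J_{t+1}\leqslant\mathcal I(U_1;V_{t+1})-J_{t+1}=J_t-J_{t+1}.$$
The left side is nonincreasing in $t$, so it is at most $J_1/t=\mathcal I/t$.

Let $\Psi(u)\in L^2(\mathsf V)$ be the square root of the density of $V_{t+1}$ given $U_0=u$. Markov kernels contract the Hellinger distance, so $\Psi$ is locally Lipschitz. They also preserve differentiability in quadratic mean, and the new score is the conditional expectation of the old one [14]. Therefore, with $\sigma=\sigma(U_0,V_1)$,
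$$4\pi(|\nabla\Psi|^2)=E\big|E[\sigma\mid U_0,V_{t+1}]-E[\sigma\mid U_0]\big|^2.$$
Split $\sigma$ according to whether $|\sigma|\leqslant B$. For the bounded part, Pinsker's inequality bounds the corresponding mean square by $2B^2\mathcal I(V_1;V_{t+1}\mid U_0)$. For the other part, the mean square is at most $E[|\sigma|^2;|\sigma|>B]$. Hence
$$\pi(|\nabla\Psi|^2)\leqslant B^2\mathcal I/t+\tfrac12E\big[|\sigma|^2;|\sigma|>B\big].$$

After $t+1$ iterations, the distance to stationarity equals that of $V_{t+1}$ from its stationary law. Let $U'$ be an independent copy of $U_0$. By convexity and the Hellinger bound on total variation,
$$D(t+1)^2\leqslant E\|\Psi(U_0)-\Psi(U')\|^2=2\operatorname{Var}_\pi\Psi.$$
Now apply (2.1). □

## 3. Analysis of the matrix chain

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,m,a_\pm$, and on $M,\delta_0$ when (1.3), (1.4) are in force.

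Give $\mathcal P$ the Riemannian metric $|\dot x|^2=\operatorname{tr}[(x^{-1}\dot x)^2]$, and give $\mathcal P^n$ the product metric. Inversion and the maps $x\mapsto gxg^T$ are isometries, and
$$\operatorname{dist}(g_1g_1^T,g_2g_2^T)\asymp\log\max\{\|g_1^{-1}g_2\|,\|g_2^{-1}g_1\|\}.\tag{3.1}$$
We work with $\Sigma_k=X_k^{s_k}$, so that $\Sigma_n$ is the covariance of the data. Under the prior, if $\Sigma_{k-1}=gg^T$, then $\Sigma_k$ has the conditional law of $gW^{s_k}g^T$ with $W\sim\mathrm{Gamma}_d(a_k,I)$. Until Lemma 3.5 we use only this description, and the signs $s_k$ may be arbitrary.

We first introduce coordinates. Let $B_k$ be upper triangular, with diagonal entries $e^{u_{k,i}/2}$ and entries $z_{k,ij}$ above the diagonal. Let $\omega=(u,z)$. For an orthogonal matrix $O$, put
$$T_k=B_1^{s_1}\cdots B_k^{s_k},\qquad\Sigma_k(O,\omega)=OT_kT_k^TO^T,\qquad H_{k,i}=\log (T_k)_{ii}^2=\sum_{l\leqslant k}s_lu_{l,i},$$
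and abbreviate $H_{n,i}$ to $H_i$. For each $O$, the map $\omega\mapsto\Sigma(O,\omega)$ is a diffeomorphism onto $\mathcal P^n$. Changing the sign of a column of $O$ has the same effect as changing the signs of some of the $z_{k,ij}$.

For $\theta\in[\rho_d,\rho_1]^d$, let $Q_\theta$ be the law under which the coordinates are independent, with
$$e^{u_{k,i}}\sim\mathrm{Gamma}(b_k+s_k\theta_i,1),\qquad z_{k,ij}\sim N(0,1/2).$$
All these shapes lie in a fixed compact subset of $(0,\infty)$. The law $Q_\theta$ is log-concave, the mean of $H_{k,i}$ is $\Lambda_k'(\theta_i)$, and
$$\frac{dQ_\theta}{dQ_{\theta'}}=\exp\sum_i\big[(\theta_i-\theta_i')H_i-\Lambda(\theta_i)+\Lambda(\theta_i')\big].\tag{3.2}$$
Apply Bartlett's decomposition, in the form $W=BB^T$ when $s_k=1$ and $W=B^TB$ when $s_k=-1$. It shows that, *for every $O$*, the prior is the law of $\Sigma(O,\omega)$ under $Q_{-\rho}$. This is the device behind the computation of Lyapunov exponents in [17].

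For $R\geqslant\log n$, call $\omega$ *$R$-tame* if all $|u_{k,i}|\leqslant R$, all $|z_{k,ij}|\leqslant e^R$, and
$$(H_{l,j}-H_{k,j})-(H_{l,i}-H_{k,i})\leqslant R\qquad(0\leqslant k<l\leqslant n,\ i<j).\tag{3.3}$$
The $R$-tame points form a convex set of diameter at most $e^{CR}$.

**Lemma 3.1.** — *(a) If $\omega$ is $R$-tame, then $T_k=\operatorname{diag}(T_k)N_k$ with $\|N_k^{\pm1}\|\leqslant e^{CR}$.*

*(b) Let $\mathcal C$ be a convex set of $R$-tame points with positive volume, and let $\nu$ be the law of $\Sigma(O,\omega)$ under $Q_\theta(\cdot\mid\mathcal C)$. Then every locally Lipschitz Hilbert-valued $\Psi$ satisfies $\operatorname{Var}_\nu\Psi\leqslant e^{CR}\nu(|\nabla\Psi|^2)$.*

*Proof.* — Write $T_k^{-1}T_l=\Delta N$, with $\Delta$ diagonal and $N$ unipotent. By (3.3), the map $E\mapsto\Delta^{-1}E\Delta$ enlarges the entries of an upper triangular matrix by at most $e^{R/2}$. Move all diagonal factors to the left in $B_{k+1}^{s_{k+1}}\cdots B_l^{s_l}$. This expresses $N$ as a product of at most $n$ matrices $I+E$, with $E$ strictly upper triangular and $\|E\|\leqslant e^{CR}$. Any product of $d$ strictly upper triangular matrices vanishes, and $n\leqslant e^R$, so $\|N\|\leqslant e^{CR}$. Cramer's rule bounds $N^{-1}$. Taking $k=0$ gives (a).

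Along a path in $\omega$, the speed of $\Sigma_l$ is at most $C\|T_l^{-1}\dot T_l\|$, and
$$T_l^{-1}\dot T_l=\sum_{k\leqslant l}(T_k^{-1}T_l)^{-1}E_k\,(T_k^{-1}T_l),\qquad E_k=B_k^{-s_k}\tfrac{d}{dt}B_k^{s_k}.$$
Each $E_k$ is upper triangular, with norm at most $e^{CR}|\dot\omega|$. By the first paragraph, $\Sigma(O,\cdot)$ is therefore $e^{CR}$-Lipschitz on $\mathcal C$.

Every log-concave probability measure satisfies $\operatorname{Var}f\leqslant C\,E|\omega-E\omega|^2\,E|\nabla f|^2$, with a universal constant [5]. Apply this to $Q_\theta(\cdot\mid\mathcal C)$ and each coordinate of $\Psi\circ\Sigma$, and sum. □

We now represent the posterior by imputing the directions of $r=d-\mu$ missing observations. After a rotation, $S=\sum_{j\leqslant\mu}e^{h_j}e_je_j^T$. Let $\gamma$ be the law of $r$ independent uniform unit vectors $\xi=(\xi_1,\dots,\xi_r)$.

An *arrangement* is an ordering $(v_1,\dots,v_d)$ of $e_1,\dots,e_\mu,\xi_1,\dots,\xi_r$ that keeps each of the two families in its own order. Let $p(j)$ be the position of $e_j$ and $q(l)$ that of $\xi_l$. Let $O=O(\xi)$ be the Gram–Schmidt orthonormalization of $(v_1,\dots,v_d)$.

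**Lemma 3.2.** — *Allow $m\geqslant0$. Fix an arrangement and numbers $\tau_1,\dots,\tau_\mu\in[\rho_d,\rho_1]$. Put $\theta_{p(j)}=\tau_j$, $\theta_{q(l)}=\rho_{m+l}$, $c_j=\tau_j+\rho_j+m/2$, and*
$$w(\xi,\omega)=\exp\Big(\sum_{j\leqslant\mu}c_j(h_j-H_{p(j)})-\tfrac12\operatorname{tr}S\Sigma_n^{-1}\Big).$$
*Then $\Sigma(O,\omega)$ has law $\pi$ under the probability measure*
$$\hat\pi=Z^{-1}w\cdot(\gamma\otimes Q_\theta),$$
*and the normalizing constant $Z$ does not depend on the arrangement. If $m=0$, then, given $\Sigma$, the matrix $O$ is distributed as the Gram–Schmidt frame of $d$ independent $N(0,\Sigma_n)$ vectors.*

*Proof.* — Fix $\Sigma$, compute the $H_i$ in the frame $O(\xi)$, and put
$$\chi=\prod_{l\leqslant r}\exp\Big(\frac12\sum_{i>q(l)}(H_{q(l)}-H_i)\Big).$$
Let $q=q(l)$. Given $v_1,\dots,v_{q-1}$, the $q$th column $o$ of $O$ is uniform, under $\gamma$, on the unit sphere of their orthogonal complement. Let $x$ be the compression of $\Sigma_n$ to this complement. Then $\det x=\exp\sum_{i\geqslant q}H_i$ and $o^Tx^{-1}o=e^{-H_q}$. So the $l$th factor of $\chi$ equals
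$$(\det x)^{-1/2}(o^Tx^{-1}o)^{-(d-q+1)/2},$$
which is the density of the direction of a $N(0,x)$ vector. Integrating over $\xi_r,\dots,\xi_1$ in turn gives $\int\chi\,d\gamma=1$. Thus $\pi(d\Sigma)\chi\,\gamma(d\xi)$ has first marginal $\pi$, and it has the stated conditional law when $m=0$.

In the coordinates $(\xi,\omega)$, this measure is
$$\chi\exp\Big(-\frac m2\sum_iH_i-\tfrac12\operatorname{tr}S\Sigma_n^{-1}\Big)\cdot(\gamma\otimes Q_{-\rho}),$$
divided by a constant that is free of the arrangement. Apart from the trace, the coefficients of $H_{q(l)}$ and $H_{p(j)}$ in the exponent are, respectively,
$$\frac{d-q(l)-(l-1)-m}2=\rho_{m+l}+\rho_{q(l)},\qquad-\frac{p(j)-j+m}2=\tau_j+\rho_{p(j)}-c_j.$$
By (3.2), the measure is $\hat\pi$. The constants absorbed in this step are $\sum_jc_jh_j$, $\sum_i\Lambda(\theta_i)$ and $\sum_i\Lambda(-\rho_i)$. None of them depends on the arrangement. □

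The lower bound follows from this representation.

**Proposition 3.3.** — *If $m\leqslant d-2$, then $D(t)\geqslant1-C\sqrt{te^{-K}}$ for all $t\geqslant1$ and every $S$ of rank $m$.*

*Proof.* — Fix $j$ with $m<j<d$, and put $q=j-m$. For an $r\times r$ positive definite matrix $x$ with eigenvalues $\lambda_1>\dots>\lambda_r$, let $v(x)$ be the line in $\bigwedge^q\mathbb R^r$ spanned by the wedge product of its top $q$ eigenvectors. The sine of the angle between two lines is a metric, which we denote by $\sin(\cdot,\cdot)$.

We start with an estimate for fixed $x$. Let $y_i=x^{1/2}G_i$, where $G_1,\dots,G_r$ are independent standard normal vectors. Let $\bar O$ be the Gram–Schmidt frame of the $y_i$, and let $o$ be the line spanned by $y_1\wedge\dots\wedge y_q$. Write $\bar O^Tx\bar O=TT^T$ with $T$ upper triangular, and put $\bar H_i=\log T_{ii}^2$. Computing the leading minors of $\bar O^Tx^{-1}\bar O$ gives
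$$e^{\bar H_1+\dots+\bar H_i}=|y_1\wedge\dots\wedge y_i|^2\big/|G_1\wedge\dots\wedge G_i|^2.$$
In an eigenbasis of $x$, let $\phi_i$ be the squared leading $i\times i$ minor of $(G_1,\dots,G_r)$, divided by $|G_1\wedge\dots\wedge G_i|^2$. Put $\phi_0=1$. Expanding the wedge products in this basis yields
$$\phi_i\leqslant\frac{e^{\bar H_1+\dots+\bar H_i}}{\lambda_1\cdots\lambda_i}\leqslant1,\qquad\sin^2(v(x),o)\leqslant\frac{\lambda_{q+1}}{\phi_q\lambda_q}.$$
In particular, $e^{\bar H_{q+1}-\bar H_q}\geqslant\phi_{q-1}\phi_{q+1}\lambda_{q+1}/\lambda_q$. The law of $(\phi_i)$ does not depend on $x$. Also $E\phi_q^{-1/4}<\infty$, because a Gaussian determinant has finite negative moments of every order less than one. Since $\sin\leqslant\sin^{1/2}$, we obtain
$$E\sin(v(x),o)\leqslant C(\lambda_{q+1}/\lambda_q)^{1/4}\leqslant C\,Ee^{(\bar H_{q+1}-\bar H_q)/4}.\tag{3.4}$$

Now apply Lemma 3.2 with $e_1,\dots,e_m$ placed first, and with any $\tau$. Then $O=\operatorname{diag}(I_m,\bar O)$, and $w$ depends only on the upper left $m\times m$ blocks of the $B_k$. So under $\hat\pi$ the matrix $\bar O$ is Haar distributed and independent of the lower right blocks, which keep their $Q_\theta$ law.

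Let $\bar\Sigma_k$ be the lower right block of $\Sigma_k$. Note that $\rho_{m+i}=(r+1-2i)/4-m/4$. Hence, for each $k$, the law of $(\bar O,\bar\Sigma_1,\dots,\bar\Sigma_k)$ is the one given by Lemma 3.2 in dimension $r$, with $k$ levels, no data, and shapes $a_l-(1+s_l)m/4$. We may therefore apply (3.4) conditionally on $\bar\Sigma_k$. For $k\in\{n-1,n\}$, this and (3.2) give
$$E\sin(v(\bar\Sigma_k),o)\leqslant C\,Ee^{(H_{k,j+1}-H_{k,j})/4}\leqslant Ce^{-K_j}.$$
The line $o$ depends only on $\bar O$, so
$$E_\pi\sin\big(v(\bar\Sigma_{n-1}),v(\bar\Sigma_n)\big)\leqslant Ce^{-K_j}.\tag{3.5}$$

Run the sampler from stationarity. Whenever $\Sigma_n$ is updated, $\Sigma_{n-1}$ stays fixed, and (3.5) holds both before and after the update. So the values $v,v'$ of $v(\bar\Sigma_n)$ at times $0$ and $t$ satisfy $E\sin(v,v')\leqslant Cte^{-K_j}$.

For two independent draws from $\pi$, the corresponding $q$-dimensional eigenspaces are independent and uniform. In that case $\Pr(\sin(v,v')\leqslant\zeta)\leqslant C\zeta$ for all $\zeta>0$. Finally, $D(t)$ is the total variation distance between $\pi\otimes\pi$ and the joint law of the states at times $0$ and $t$. Thus
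$$D(t)\geqslant1-C\zeta-Cte^{-K_j}/\zeta.$$
Optimize over $\zeta$ and $j$. □

*Remark 3.4.* — The proof applies to any sequence of $\pi$-invariant updates, each of which leaves $\Sigma_{n-1}$ or $\Sigma_n$ unchanged. Changing the scan, or drawing the first $n-1$ levels jointly, does not help. Since the signs were arbitrary, the bound also holds for hierarchies of Wishart levels ($s_k\equiv1$) and of inverse Wishart levels ($s_k\equiv-1$).

We turn to the upper bounds. From now on the signs alternate, (1.3) holds, and $n$ is large. Choose $\tau_1\geqslant\dots\geqslant\tau_\mu$ in $[\rho_d,\rho_1]$ so that $\Lambda'(\tau_j)$ is the point of $[L_d,L_1]$ closest to $h_j$. Then $|\Lambda'(\tau_j)-h_j|\leqslant M\sqrt n$, and $c_j\geqslant(m+1-j)/2\geqslant1/2$. Let $\beta_j$ be the distance from $e_j$ to the span of its predecessors in the arrangement.

**Lemma 3.5.** — *(a) In every arrangement, $w\leqslant C\prod_j\beta_j^{-2c_j}$. If the $e_j$ come first, then $w\leqslant C\exp(-\frac12\max_{j\leqslant\mu}|H_j-h_j|)$. In particular, $Z\leqslant C$.*

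*(b) Let $\mathcal C$ be a set of $R$-tame points on which all $|H_{p(j)}-h_j|\leqslant R$. If $F\geqslant0$ is a function of $\Sigma_1,\dots,\Sigma_{n-1}$, then*
$$\int\!\!\int_{\mathcal C}F\,dQ_\theta\,d\gamma\leqslant e^{CR}Z\,\pi(F).$$

*Proof.* — We have $\operatorname{tr}S\Sigma_n^{-1}=\sum_je^{h_j}|T_n^{-1}O^Te_j|^2$. The last nonzero entry of $O^Te_j$ is $\beta_j$, in position $p(j)$. So the $j$th term is at least $\beta_j^2e^{h_j-H_{p(j)}}$. Part (a) follows from
$$c_jx-\tfrac12\beta_j^2e^x\leqslant C-2c_j\log\beta_j\qquad\text{and}\qquad c_jx-\tfrac12e^x\leqslant C-\tfrac12|x|.$$

On $\mathcal C$, Lemma 3.1(a) and (3.3) show that the trace is at most $e^{C_0R}$ for a constant $C_0$. Let $\tilde\omega$ be obtained from $\omega$ by multiplying $B_n$ by $e^{-C_0R/2}$. Since $s_n=-1$, this multiplies $\Sigma_n$ by $e^{C_0R}$, and it leaves $F$ unchanged. Hence $w(\xi,\tilde\omega)\geqslant e^{-CR}$ for $\omega\in\mathcal C$.

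The density of $B_n$ is a homogeneous function of bounded degree times $e^{-\operatorname{tr}B_nB_n^T}$. So the law of $\tilde\omega$ is at most $e^{CR}Q_\theta$. It follows that $\int_{\mathcal C}F\,dQ_\theta\leqslant e^{CR}\int Fw\,dQ_\theta$. Integrating over $\xi$ proves (b). □

A *test map* is a locally Lipschitz function of $(\Sigma_1,\dots,\Sigma_{n-1})$ with values in the unit ball of a separable Hilbert space. In the simplest case, one convex set carries almost all of the posterior.

**Proposition 3.6.** — *Assume $m\geqslant d-1$, (1.3) and (1.4). There is a constant $C$, not depending on $M$, such that for large $n$ every test map satisfies*
$$\operatorname{Var}_\pi\Psi\leqslant n^C\pi(|\nabla\Psi|^2)+1/n.$$

*Proof.* — Place the $e_j$ first. Then $O=I$ up to the sign of its last column. By the symmetry of the $z_{k,ij}$, we may take $O=I$.

By (1.4), $\theta_i-\theta_j\geqslant c$ for $i<j$. The exponential of $\theta_i-\theta_j$ times the left side of (3.3) has mean one under $Q_\theta$. A union bound therefore gives
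$$Q_\theta(\omega\text{ is not }R\text{-tame})\leqslant Cn^2e^{-cR}.$$

For $j\leqslant\mu$, the variables $H_j$ are independent, with variances of order $n$ and means within $M\sqrt n$ of $h_j$. By the Berry–Esseen theorem, $H_j$ has probability bounded below of lying in each of the two intervals of length $\sqrt n$ adjacent to $[h_j-1,h_j+1]$. Its density is log-concave, so it is at least $c(M)/\sqrt n$ on $[h_j-1,h_j+1]$. Thus $Q_\theta(\max_j|H_j-h_j|\leqslant1)\geqslant2n^{-d}$ for large $n$.

Let $\mathcal C_R$ be the convex set of $R$-tame points with $\max_j|H_j-h_j|\leqslant R$. The last two estimates give $Q_\theta(\mathcal C_{C\log n})\geqslant n^{-d}$. Lemma 3.5(b) with $F=1$ then gives $Z\geqslant n^{-C}$. Take $R=C_1\log n$ with $C_1$ large. By Lemma 3.5(a),
$$\hat\pi(\mathcal C_R^c)\leqslant CZ^{-1}n^2e^{-cR}\leqslant1/(4n).$$
Let $\bar\Psi$ be the mean of $\Psi$ under $Q_\theta(\cdot\mid\mathcal C_R)$. Lemmas 3.1(b) and 3.5 yield
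$$\operatorname{Var}_\pi\Psi\leqslant\frac1n+\frac CZ\int_{\mathcal C_R}\|\Psi-\bar\Psi\|^2dQ_\theta\leqslant\frac1n+\frac{e^{CR}}Z\int_{\mathcal C_R}|\nabla\Psi|^2dQ_\theta\leqslant\frac1n+e^{CR}\pi(|\nabla\Psi|^2).$$
□

In general we must also move between different values of $\xi$. We do this by deforming $\theta$ until a given $\xi_l$ comes last in the ordering. The frame then no longer depends on it, apart from a sign.

**Proposition 3.7.** — *Assume (1.3). For large $n$, every test map satisfies*
$$\operatorname{Var}_\pi\Psi\leqslant e^{K+Cn^{3/4}}\pi(|\nabla\Psi|^2)+1/n.$$

*Proof.* — *Step 1: the normalizing constant.* Define the convex sets
$$\mathcal B_\theta(R)=\{\omega:\ \text{all }|H_{k,i}-\Lambda_k'(\theta_i)|\leqslant R,\ \text{all }|z_{k,ij}|\leqslant e^R\}.$$
If $\theta_j\leqslant\theta_i+R/n$ for all $i<j$, then the points of $\mathcal B_\theta(R)$ are $CR$-tame. Kolmogorov's maximal inequality gives $Q_\theta(\mathcal B_\theta(C\sqrt n))\geqslant1/2$. Choose an arrangement in which $\theta$ is nonincreasing, and apply Lemma 3.5(b) with $F=1$. Since $Z$ does not depend on the arrangement, we always have
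$$e^{-C\sqrt n}\leqslant Z\leqslant C.\tag{3.6}$$
For the rest of the proof, $\eta=n^{-1/4}$ and $R=C_1n^{3/4}$, where $C_1\geqslant1$ is chosen in Step 2.

*Step 2: a good event.* Let $\alpha_0$ be the arrangement in which $\xi_l$ precedes $e_j$ exactly when $\rho_{m+l}>\tau_j+\eta$. Let $f_j=p(j)-j$. If $f_j=0$, then $\beta_j=1$. Otherwise,
$$c_j<\rho_{m+f_j}+\rho_j+\frac m2-\eta=\frac{d+1-j-f_j}2-\eta.$$
Under $\gamma$, these remaining $\beta_j^2$ are independent, with laws $\mathrm{Beta}((d+1-j-f_j)/2,\,f_j/2)$. To see this, use rotation invariance to replace $(e_j)$ by an independent uniform orthonormal family, and reveal $v_1,\dots,v_d$ in order. Consequently, $\prod_j\beta_j^{-2c_j}$ has norm at most $C\eta^{-d}$ in $L^{1+\eta/d}(\gamma)$.

Call $\xi$ *regular* if $|\det(v_1,\dots,v_d)|\geqslant e^{-R}$. The determinant has a finite negative moment, so regularity fails with $\gamma$-probability at most $Ce^{-cR}$.

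Draw $(\xi,\omega)$ from $\hat\pi$ in the arrangement $\alpha_0$, and draw $\xi'\sim\gamma$ independently. Put $\xi^{(l)}=(\xi_1',\dots,\xi_l',\xi_{l+1},\dots,\xi_r)$. Let $\mathcal G$ be the event that $\omega\in\mathcal B_\theta(R)$ and that $\xi^{(0)},\dots,\xi^{(r)}$ are all regular. Use Lemma 3.5(a) and (3.6), with Bernstein's inequality for $\omega$ and Hölder's inequality for $(\xi,\xi')$. This gives
$$\Pr(\mathcal G^c)\leqslant e^{C\sqrt n}\big(e^{-cR^2/n}+e^{-c\eta R}\big)\leqslant\frac1{4n}\tag{3.7}$$
if $C_1$ is large enough. On $\mathcal G$, all $\beta_j\geqslant e^{-R}$. So on $\mathcal G$ the density of $(\xi,\omega,\xi')$ with respect to $\gamma\otimes Q_\theta\otimes\gamma$ is at most $e^{CR}$.

*Step 3: neighboring states.* A *state* $\alpha$ attaches a number in $[\rho_d,\rho_1]$, called a tilt, to each of the $d$ vectors, and specifies an ordering of the vectors. We require the following:

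- the $e_j$ have tilts $\tau_j$ and appear in their natural order;
- the tilts $\theta_1,\dots,\theta_d$, read in the chosen order, satisfy $\theta_j\leqslant\theta_i+\eta$ for $i<j$.

With the tilts of Lemma 3.2, $\alpha_0$ is a state. Two states are *neighbors* if the tilts they attach to each vector differ by at most $\eta$. Each state has a Gram–Schmidt frame $O$ and a reference path
$$\Sigma_k^\alpha=\sum_ie^{\Lambda_k'(\theta_i)}v_iv_i^T.$$
The reference paths of two neighbors are within distance $CR$ at every level, because their coefficients agree up to factors $e^{Cn\eta}$.

Let $\xi$ be regular, and put $\Delta_k=\operatorname{diag}(e^{\Lambda_k'(\theta_i)/2})$. We have $(v_1,\dots,v_d)=OU$, with $U$ upper triangular and $\|U^{\pm1}\|\leqslant e^{CR}$. The ordering of the tilts gives $\|\Delta_k^{-1}U^{\pm1}\Delta_k\|\leqslant e^{CR}$. By (3.1), $\Sigma_k^\alpha$ is within $CR$ of $O\Delta_k^2O^T$. Lemma 3.1(a) then shows that, for $\omega\in\mathcal B_\theta(R)$, the path $\Sigma(O,\omega)$ stays within $CR$ of the reference path.

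Conversely, if $\Sigma(O,\omega)$ stays within $CR$ of the reference path, then $\|(\Delta_k^{-1}T_k)^{\pm1}\|\leqslant e^{C'R}$ for all $k$. This controls the diagonal of $T_k$. It also controls $B_k=(T_{k-1}^{-1}T_k)^{s_k}$, since $(\Delta_{k-1}^{-1}\Delta_k)^{\pm1}$ is bounded. So there is a constant $C_2\geqslant1$ such that, for any neighbor $\alpha'$ of $\alpha$, with frame $O'$ and tilts $\theta'$,
$$\Sigma\big(O',\mathcal B_{\theta'}(R)\big)\subset\Sigma\big(O,\mathcal B_\theta(C_2R)\big).\tag{3.8}$$

Let $\nu'$ and $\nu$ be the laws on these two sets induced by $Q_{\theta'}$ and $Q_\theta$, conditioned on the respective boxes. Both boxes have probability at least $1/2$. By (3.2), the density of $\nu$ with respect to the prior is, on its support,
$$\exp\Big(\sum_i\big[(\theta_i+\rho_i)\Lambda'(\theta_i)-\Lambda(\theta_i)+\Lambda(-\rho_i)\big]+O(R)\Big).$$
The same holds for $\nu'$, with $\theta'$ in place of $\theta$. Each of $\theta,\theta'$ is within $\eta$ of its decreasing rearrangement, so $\|\theta-\theta'\|_\infty\leqslant3\eta$. Together with (3.8), this gives $\nu'\leqslant e^{CR}\nu$.

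Define
$$\Psi_\alpha(\xi)=E_{Q_\theta}\big[\Psi(\Sigma(O,\omega))\mid\mathcal B_\theta(R)\big],\qquad\mathcal E_\alpha(\xi)=\int_{\mathcal B_\theta(C_2R)}|\nabla\Psi|^2(\Sigma(O,\omega))\,dQ_\theta.$$
Jensen's inequality and Lemma 3.1(b) give $\|\Psi_{\alpha'}-\nu(\Psi)\|^2\leqslant e^{CR}\operatorname{Var}_\nu\Psi\leqslant e^{CR}\mathcal E_\alpha$. This also applies with $\alpha'=\alpha$. Thus, for neighbors and for regular $\xi$,
$$\|\Psi_\alpha(\xi)-\Psi_{\alpha'}(\xi)\|^2\leqslant e^{CR}\mathcal E_\alpha(\xi).\tag{3.9}$$

*Step 4: the cost of a state.* Call $\alpha$ *admissible* if the tilts of the $\xi$'s, read in order, are $\rho_{m+1},\dots,\rho_d$, except that one pair $(\rho_j,\rho_{j+1})$ may be replaced by $(\rho_j-\zeta,\rho_{j+1}+\zeta)$ with $0\leqslant\zeta\leqslant1/4$.

After relabeling the $\xi_l$, which preserves $\gamma$, the ordering of such a state is an arrangement. Let $\theta^0$ be the vector that Lemma 3.2 assigns to it. If no pair is modified, then $\theta=\theta^0$. Otherwise, let $i<i'$ be the positions of the modified pair. By (3.2), (3.3) and the convexity of $\Lambda$, on $\mathcal B_\theta(C_2R)$ we have
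$$\log\frac{dQ_\theta}{dQ_{\theta^0}}=\zeta(H_{i'}-H_i)+\Lambda(\rho_j)+\Lambda(\rho_{j+1})-\Lambda(\rho_j-\zeta)-\Lambda(\rho_{j+1}+\zeta)\leqslant CR+K_j.$$
Lemma 3.5, applied with $\theta^0$ and $F=|\nabla\Psi|^2$, now shows that every admissible state satisfies
$$\int\mathcal E_\alpha\,d\gamma\leqslant e^{K+CR}\pi(|\nabla\Psi|^2).\tag{3.10}$$

*Step 5: replacing $\xi_l$.* Start from the tilts of $\alpha_0$. Exchange the tilt of $\xi_l$ with that of $\xi_{l+1}$, moving both at the same speed in steps of size at most $\eta$. Then exchange it with that of $\xi_{l+2}$, and continue until $\xi_l$ has tilt $\rho_d$. At each stage order the vectors by decreasing tilt, with the $e_j$ first in case of ties.

This gives a sequence of at most $C/\eta$ admissible states, starting at $\alpha_0$, in which consecutive states are neighbors. In the final state $\alpha$, the vector $\xi_l$ comes last. It affects $O$ only through the sign of the last column, so $\Psi_\alpha(\xi^{(l-1)})=\Psi_\alpha(\xi^{(l)})$.

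Apply (3.9) along the sequence, for both $\xi^{(l-1)}$ and $\xi^{(l)}$. Then use (3.10) and the density bound of Step 2. The result is
$$E\big[\|\Psi_{\alpha_0}(\xi^{(l-1)})-\Psi_{\alpha_0}(\xi^{(l)})\|^2;\mathcal G\big]\leqslant e^{K+CR}\pi(|\nabla\Psi|^2).$$
The density bound, Lemma 3.1(b) and (3.10) give the same estimate for $E[\|\Psi(\Sigma)-\Psi_{\alpha_0}(\xi)\|^2;\mathcal G]$. Combining these estimates with (3.7), we get
$$E\|\Psi(\Sigma)-\Psi_{\alpha_0}(\xi')\|^2\leqslant e^{K+CR}\pi(|\nabla\Psi|^2)+1/n.$$
The left side is at least $\operatorname{Var}_\pi\Psi$, because $\Sigma$ has law $\pi$ and is independent of $\xi'$. □

Theorem 2.1 turns the last two propositions into total variation bounds, and we arrive at the main result.

**Theorem 3.8.** — *Fix $d\geqslant2$, $m\geqslant1$, $(d-1)/2<a_-\leqslant a_+$, $M>0$, $\delta_0>0$ and $\varepsilon\in(0,1)$. There are positive constants $c,C,C',n_0$, with $C'$ independent of $M$, such that the following hold for $n\geqslant n_0$, all shapes in $[a_-,a_+]$, and every $S$ of rank $\min\{m,d\}$.*

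1. *If $m\leqslant d-2$, then $t_{\rm mix}(\varepsilon)\geqslant ce^K$.*
2. *If (1.3) holds, then $t_{\rm mix}(\varepsilon)\leqslant\exp(K+Cn^{3/4})$.*
3. *If $m\geqslant d-1$, and (1.3) and (1.4) hold, then $t_{\rm mix}(\varepsilon)\leqslant n^{C'}$.*

*Proof.* — The first part follows from Proposition 3.3. For the others, apply Theorem 2.1 with $\mathsf U$ the block of levels with $n-k$ odd. This block does not contain level $n$, so Propositions 3.6 and 3.7 give (2.1) with $\delta=1/n$. The conditional law of the other block is an exponential family whose natural parameter is a smooth function of $u$, so the differentiability assumption holds.

The component of $\sigma$ at level $k$ has norm at most $C+\operatorname{tr}(X_{k-1}+X_{k+1})X_k$. Given the other block, these traces are independent gamma variables with bounded shapes and rate one. Hence $E[|\sigma|^2;|\sigma|>n^2]\leqslant e^{-cn^2}$.

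It remains to bound $\mathcal I$. The full conditionals have uniformly bounded densities with respect to vol. Compare them with a probability density proportional to $e^{-C\operatorname{dist}(I,x)}$, which exists because volumes grow at most exponentially. This gives
$$\mathcal I\leqslant Cn+C\sum_kE_\pi\operatorname{dist}(I,\Sigma_k)\leqslant Cn(1+E_\pi\mathcal L),\qquad\mathcal L=\sum_k\operatorname{dist}(\Sigma_{k-1},\Sigma_k).$$
Under $Q_\theta$, the terms of $\mathcal L$ are independent and have a uniformly bounded exponential moment. With the $e_j$ placed first, Lemma 3.5(a) and (3.6) give $\hat\pi\leqslant e^{C\sqrt n}\gamma\otimes Q_\theta$. So $E_\pi e^{c\mathcal L}\leqslant e^{Cn}$, and $\mathcal I\leqslant Cn^2$.

With $B=n^2$, Theorem 2.1 becomes
$$D(t+1)^2\leqslant2/n+A\big(Cn^6/t+e^{-cn^2}\big).$$
Here $A=e^{K+Cn^{3/4}}$ in part 2 and $A=n^C$ in part 3. In both cases $A\leqslant e^{Cn}$, so $t_{\rm mix}(\varepsilon)\leqslant n^7A$ for large $n$. □

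*Remark 3.9.* — Suppose that the data are generated by the model. By Lemma 3.2 with $m=0$, the prior is the image of $\gamma\otimes Q_\rho$. Kolmogorov's inequality and Lemma 3.1(a) show that the log-eigenvalues of $\Sigma_n$ are $L_i+O_P(\sqrt n)$.

Write $S=\Sigma_n^{1/2}GG^T\Sigma_n^{1/2}$ in an eigenbasis of $\Sigma_n$, with $G$ a standard normal $d\times m$ matrix. For $i\leqslant\mu$, the ratio of the $i$th eigenvalues of $S$ and $\Sigma_n$ is at most $\|G\|^2$. It is at least the smallest squared singular value of the first $i$ rows of $G$. Therefore $h_i=L_i+O_P(\sqrt n)$.

So (1.3) holds with probability arbitrarily close to one when $M$ is large. If $m\geqslant d-1$, then (1.4) holds for a fixed $\delta_0$ with probability tending to one, since $L_i-L_{i+1}\geqslant cn$. As $C'$ does not depend on $M$, in this case $t_{\rm mix}(\varepsilon)\leqslant n^{C'}$ with probability tending to one.

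## 4. A comparison to the diffusive time scale

For scalar interfaces with a common convex potential, the Gibbs sampler mixes in order $n^2\log n$ updates per site [7]. One might expect the same of the matrix chain above the threshold. The next result shows that this fails for fixed data of full rank.

The exponent $5/2$ was predicted for ring polymers in a gel [18], and obtained as a lower bound for Fredkin dynamics in [16]. Those systems are tree-like, as are long bridges in hyperbolic space [8].

**Proposition 4.1.** — *Let $m\geqslant d\geqslant2$, let all $a_k=a>(d-1)/2$, and fix $S\in\mathcal P$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for large $n$,*
$$n^{5/2}(\log n)^{-C}\leqslant t_{\rm mix}(\varepsilon)\leqslant\exp(Cn^{3/4}).$$

*Proof.* — The upper bound is contained in Theorem 3.8. In the rest of the proof, constants may depend on $S$.

Let $N=\lfloor(n-1)/2\rfloor$. Under the prior, $(\Sigma_{2k})_{k\leqslant N}$ is a Markov chain with symmetric transition density $p(x,y)\propto\det(xy)^a\det(x+y)^{-2a}$. The posterior reweights this chain by a function $f(\Sigma_{2N})$.

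Integrating $x_n$ out of (1.1) produces the factor $\det(x_{n-1}+S/2)^{-a-m/2}$. So replacing $S$ by $I$ changes the posterior density of the first $n-1$ levels by a factor bounded above and below. It is therefore enough to prove the estimate (4.2) below for $S=I$. In that case $f$ is positive and rotation invariant. It is also vol-integrable, because $m>d-1$.

We use the spherical functions
$$\varphi_\theta(x)=\int\exp\Big(\sum_i(\theta_i+\rho_i)\log T_{ii}^2\Big)dO,\qquad O^TxO=TT^T,$$
where $T$ is upper triangular and $dO$ is Haar measure. By Bartlett's decomposition, $\varphi_\theta$ is an eigenfunction of $p$, with eigenvalue $\hat p(\theta)\propto\prod_i\Gamma(b+\theta_i)\Gamma(b-\theta_i)$, where $b=a-(d-1)/4$. The spherical inversion formula [11, Ch. IV] gives the $k$-step density as
$$p_k(I,x)=c\int_{\mathbb R^d}\hat p(\mathrm i\nu)^k\varphi_{\mathrm i\nu}(x)\prod_{i<j}(\nu_i-\nu_j)\tanh\pi(\nu_i-\nu_j)\,d\nu.$$
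Here $|\varphi_{\mathrm i\nu}|\leqslant\varphi_0\leqslant1$. Also $\hat p(\mathrm i\nu)$ is positive, decays exponentially, and has a unique, nondegenerate maximum at $0$. As in [6], Laplace's method gives
$$p_k(I,x)\leqslant Ck^{-d^2/2}\hat p(0)^k\varphi_0(x),\tag{4.1}$$
with a matching lower bound for large $k$ and $x$ in any fixed compact set.

The mean value property of spherical functions gives
$$\int\varphi_0(x^{-1/2}yx^{-1/2})f(y)\,\mathrm{vol}(dy)=\varphi_0(x)\int\varphi_0f\,d\mathrm{vol}.$$
Hence, for $k\leqslant3N/4$, the posterior density of $(\Sigma_2,\dots,\Sigma_{2k})$ relative to the prior satisfies
$$\frac{(p_{N-k}f)(\Sigma_{2k})}{(p_Nf)(I)}\leqslant C\hat p(0)^{-k}\varphi_0(\Sigma_{2k}).$$
By (3.2), the prior reweighted by $\hat p(0)^{-k}\varphi_0(\Sigma_{2k})$ is the law obtained from Haar $O$ and $\omega\sim Q_0$. Bernstein's inequality and Lemma 3.1(a) therefore show that, outside an event of posterior probability $O(n^{-2})$, for all $k\leqslant3N/4$,
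$$\operatorname{dist}(I,\Sigma_{2k})\leqslant C\sqrt{n\log n},\qquad\operatorname{dist}(\Sigma_{2k-2},\Sigma_{2k})\leqslant C\log n.$$

Let $N/4\leqslant k\leqslant N/2$, and let $\ell_1\geqslant\dots\geqslant\ell_d$ be the log-eigenvalues of $\Sigma_{2k}$. In these variables vol has density proportional to $\prod_{i<j}\sinh((\ell_i-\ell_j)/2)\leqslant e^{2\rho\cdot\ell}$. By [2], $\varphi_0\leqslant Ce^{-\rho\cdot\ell}\prod_{i<j}(1+\ell_i-\ell_j)$. With (4.1), the posterior density of $\ell$ is thus at most
$$Cn^{-d^2/2}\prod_{i<j}(1+\ell_i-\ell_j)^2.$$
Integrating over $|\ell|\leqslant C\sqrt{n\log n}$ shows that, for each fixed $C_3$,
$$\Pr(\ell_1-\ell_2\leqslant C_3\log n)\leqslant n^{-3/2}(\log n)^C.$$

Let $\Pi_k$ be the orthogonal projection onto the top eigenvector of $\Sigma_{2k}$. If $\operatorname{dist}(x,x')\leqslant\zeta$, then $e^{-\zeta}x\leqslant x'\leqslant e^\zeta x$. Testing this on vectors orthogonal to the top eigenvector of $x$ shows that the squared sine of the angle between the two top eigenvectors is at most $e^{2\zeta}\lambda_2(x)/\lambda_1(x)$. Taking $C_3$ large, we conclude that, in the Hilbert–Schmidt norm,
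$$E_\pi\|\Pi_{k+1}-\Pi_k\|\leqslant\delta_n:=n^{-3/2}(\log n)^C\qquad(N/4\leqslant k\leqslant N/2).\tag{4.2}$$

Return to general $S$, and let $F$ be the average of $\Pi_k$ over $N/4\leqslant k\leqslant N/2$. Given the odd levels, the $\Pi_k$ are independent. So the conditional variance of $\Pi_k$ is at most the conditional mean of $\|\Pi_{k+1}-\Pi_k\|^2$, and
$$E\operatorname{Var}(F\mid\text{odd levels})\leqslant C\delta_n/n.$$
The even levels form a reversible Markov chain. By the spectral theorem, the values of $F$ along the stationary sampler satisfy
$$E\|F_t-F_0\|^2\leqslant t\,E\|F_1-F_0\|^2\leqslant Ct\delta_n/n.$$

On the other hand, (4.2) gives $E\|F-\Pi_{\lceil N/4\rceil}\|\leqslant n\delta_n\to0$. The law of $\Pi_{\lceil N/4\rceil}$ is uniform when $S=I$, so it has a bounded density in general. For independent copies $F,F'$ and fixed $\zeta>0$, it follows that $\Pr(\|F-F'\|\leqslant\zeta)\leqslant C\zeta+o(1)$. Hence $D(t)\to1$ whenever $t=o(n/\delta_n)$, which proves the lower bound. □

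We do not know whether the mixing time in Proposition 4.1 is polynomial.
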